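# The Communication Exponent of Sample-Independent Private Neural Network Training With Polynomial Protocols

Claude

*Autonomous unpublished manuscript*

***Abstract*— Private coded computing avoids degree explosion by reducing the polynomial degree at every layer, for every sample, in every training round. This paper asks how little a round can cost if its communication may not depend on the number of samples. We consider networks with $L$ quadratic hidden layers, $d$ features and width at most $d$. A fixed number $N$ of users train the network, with $T$ honest-but-curious colluders and $D$ dropouts, where $k=\lfloor (N-D-1)/T\rfloor\ge 2$. Messages are polynomials whose size does not grow with the prime field. The datasets are encoded once, this encoding is not charged, and every round uses fresh randomness. For $L\ge k$ and large $d$, we show that the optimal cost per round is $d^{\Theta(2^{L/k})}$, whereas the conventional exponent is of order $2^L/k$. Achievability follows from a new code, which lets $(k-1)T+1$ workers evaluate any polynomial of fixed degree $\ell$ at a perfectly hidden point of dimension $P$ with $P^{O(\ell^{1/k})}$ communication. The converse allows arbitrary interaction within a round and a trusted model holder.**

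***Index Terms*— Coded computing, degree reduction, information-theoretic privacy, communication complexity.**

## I. Introduction

Lagrange coded computing (LCC) lets users evaluate a polynomial on encoded data without learning the data [2], [3]. Its limit is the degree. With $N$ users, $T$ colluders and $D$ dropouts, the highest degree that can be decoded, even without parallelization, is

$$k=\Big\lfloor \frac{N-D-1}{T}\Big\rfloor. \tag{1}$$

The gradient of a network with $L$ quadratic hidden layers has degree $2^{L+2}-3$ in the weights. This mismatch is known as degree explosion.

Lu, Basaran, and Güler [1] respond by making degree reduction cheaper in $N$. Their protocol, CLOVER, still reduces the degree at every neuron for every coded sample, so the cost of a full gradient grows linearly with the dataset. Training without privacy has no such cost, because each user sends a single gradient. This raises a basic question: how much communication does the degree itself force?

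We answer this question, up to a constant factor in the exponent, for protocols built from field additions and multiplications, which is the setting of [1]. Fix $N,T,D$ with $k\ge2$. Our contributions are as follows.

- We introduce *order coding*. It evaluates a polynomial of fixed degree $\ell$ in $P$ hidden variables using $(k-1)T+1$ workers and $P^{O(\ell^{1/k})}$ symbols. It is perfectly private and works over every finite commutative ring.
- For networks with $d$ features and width at most $d$, we obtain end-to-end private training with $d^{O(2^{L/k})}$ symbols per round for large $d$, for any number of samples. The one-time dataset encoding costs $d^{O(2^L)}$.
- For $L\ge k$, large $d$ and enough samples, we prove that $d^{\Omega(2^{L/k})}$ symbols per round are necessary. The bound covers polynomial protocols over large prime fields whose rounds use fresh randomness, as defined in Section III.
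- At the threshold $N-D=2T+1$, we also determine the dependence on $T$. For $L\ge4$ and $T\le2^L$, the exponent is $\Theta(\sqrt{T2^L})$, with absolute constants.

## II. Related Work

Coded training either lets the number of users grow with the degree [2], [4], or reduces the degree interactively [1], [3], as in secure multi-party computation [6], [8].

Evaluating a known polynomial at a hidden point underlies instance hiding [9] and private information retrieval (PIR) [10]–[12]. To our knowledge, for a fixed number of workers all earlier polynomial protocols for this task have an exponent linear in $\ell$. If the variables are shared separately, local multiplication of $\ell$ of them requires more than $\ell T$ workers [13]. Order coding encodes the variables jointly.

Matching-vector PIR [14], [15] has subpolynomial cost in the database size $n$. Gupte and Ragavan [16] reach $\exp(\tilde O((\log n)^{1/k}))$ with $k$ non-colluding servers, unconditionally for $k\le15$ and under a conjecture in general. Ball, Podolskii, and Prior [17] retrieve any function of $b$ hidden bits from two servers with $b^{O(\log b)}$ communication. Applied to a polynomial of fixed degree, these stated bounds are superpolynomial in $P$. For very large degree over small fields, the bound of [17] is smaller than ours. That protocol takes binary digits of its masks, so it lies outside our model. It may well adapt to fixed degree with a smaller exponent, and our converse does not exclude this.

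Known lower bounds for secure computation include those for gate-by-gate protocols [18] and those of the order of the input size times the number of parties [19]. Much stronger bounds for unrestricted protocols are tied to open problems on PIR [20]. Applebaum, Avron, and Brzuska [21] prove lower bounds for other tasks in a related model of field-independent protocols.

Our construction borrows replicated sharing [25] and the idea that workers return a low-degree polynomial in the shares they lack [10]. Its consistency condition is the shuffle relation for iterated integrals of Chen and Ree [26], [27]. Our converse borrows the differentiation of protocols [22], reverse-mode differentiation [23], and the counting of partial derivatives [24]. The new steps are the expansion in Lemma 4 and the scheduling of derivations in Appendix C.

## III. Problem Formulation

### A. Notation and Preliminaries

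We write $[n]=\{1,\dots,n\}$ and assume $T,L\ge1$. A *sharing* is a Shamir sharing of degree $T$ over $\mathbb F_p$, with $p>N$ [5]. Any $T$ shares of a fresh sharing are uniform and independent of the secret. We use the following standard result.

**Lemma 1 ([6], [7]).** *Let $2T+1\le n<p$. Suppose a randomized map with private inputs and outputs for $n$ users is given by an arithmetic circuit over $\mathbb F_p$. Let the circuit have $\Gamma$ input, output, uniformly random and multiplication gates, and any number of linear gates. Then the users can compute the map exactly with $O(n^2\Gamma)$ symbols. Conditioned on all inputs and outputs, the view of any set of at most $T$ users has a distribution that depends only on their own inputs and outputs. All messages are polynomials of degree bounded independently of $p$.*

### B. Multi-Party Neural Network Training

We adopt the task of [1]. User $i$ holds a dataset $\mathcal D_i$ of $m$ samples, with features in $\mathbb F_p^d$ and one-hot labels. The model $\mathbf W=(\mathbf W_1,\dots,\mathbf W_{L+1})$ has $P$ parameters. Each hidden layer applies a matrix and squares every coordinate, and the last layer is linear. The loss is the squared error.

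The gradient $\mathbf G_i(\mathbf W)$ on $\mathcal D_i$ consists of $P$ polynomials of degree at most $2^{L+2}-3$. With $\mathbf G=\sum_i\mathbf G_i$, training performs

$$\mathbf W(t+1)=a_t\mathbf W(t)-b_t\mathbf G(\mathbf W(t)),\qquad 0\le t<J, \tag{2}$$

for public scalars $a_t,b_t$. In each round, a known set of at most $D$ users is silent. These users send nothing, and they read their incoming messages when they return.

### C. Threat Model and Information-Theoretic Privacy

A protocol has two phases.

**(Storage)** Once, before training, each user $i$ obtains a vector $\sigma_i$. It is a function of the datasets and of uniform random symbols $\rho$.

**(Round)** A trusted *model holder* knows $\mathbf W$ but has no storage. The holder and the users draw fresh uniform coins and exchange symbols in a pattern that depends only on the silent set. Each symbol is a function of its sender's coins, received symbols, and storage or model. At the end the holder outputs $\mathbf G(\mathbf W)$ without error.

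The *cost* $C$ is the largest number of symbols in a round. Offline messages are included, and a broadcast symbol is counted once.

A protocol is *decentralized* if the holder only hands out an encoded model and collects an encoded gradient. In training, those two steps are replaced by a local update of the encoded model, so no holder is needed. CLOVER has this form.

For every coalition $\mathcal T$ of at most $T$ users, we require:

- **(P1)** The distribution of $(\sigma_i)_{i\in\mathcal T}$ does not depend on the datasets of the other users.
- **(P2)** For every fixed value of the entire storage, the coins and received symbols of $\mathcal T$ in a round have the same distribution for all $\mathbf W$.

Condition (P2) makes the storage reusable. It prevents one-time masks from being moved into the uncharged phase.

Our protocol also meets the end-to-end condition of [1],

$$I\big(\{\mathcal D_i\}_{i\notin\mathcal T};\mathcal M_{\mathcal T}\,\big|\,\{\mathcal D_i\}_{i\in\mathcal T},\mathbf W(J)\big)=0, \tag{3}$$

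where $\mathcal M_{\mathcal T}$ is everything the coalition sees during training.

A *polynomial protocol* is a family of protocols satisfying (P1) and (P2), one for each of infinitely many primes $p$, in which all stored symbols, messages and outputs are polynomials in their arguments. The degrees and the numbers of coins and stored symbols must be bounded independently of $p$. They may depend arbitrarily on $N$, $m$ and the network, and the coefficients may depend on $p$.

### D. Main Problem

Let $C^*$ be the least number such that, for every $m$, some polynomial protocol has cost at most $C^*$.

The conventional bound comes from lifting. The users store shares of the coefficients of $\mathbf G$, which has degree $\ell$. In each round they compute shares of all monomials in $\mathbf W$ of degree at most $\lceil\ell/k\rceil$. They multiply $k-1$ such monomials and a coefficient locally, sum, reduce the degree, and multiply by one more monomial. For fixed $N$ this costs $O(P^{\lceil \ell/k\rceil+1})$. Our problem is to find the true order of the exponent of $C^*$.

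## IV. Order Coding

A master holds $\mathbf x\in\mathbb F^P$, where $\mathbb F$ is a finite commutative ring. There are $M=(k-1)T+1$ workers, with $k\ge2$, and all of them know a polynomial $f$ of degree at most $\ell$. Set

$$\kappa=\binom MT,\qquad s=(\kappa-1)\Big\lceil\Big(\frac{\ell}{\kappa-1}\Big)^{1/k}\Big\rceil,\qquad Z=\big(\ell\kappa(P+1)\big)^s. \tag{4}$$

With $\bar{\mathbf x}=(1,\mathbf x)$, write $f(\mathbf x)=\langle\mathbf f,\bar{\mathbf x}^{\otimes\ell}\rangle$, placing each coefficient of $f$ in one fixed entry of the tensor $\mathbf f$.

For $I\subseteq[\ell]$, let $U_I=\bigotimes_{j\in I}\mathbb F^{P+1}$. For disjoint $I,I'$, we write the tensor product $U_I\times U_{I'}\to U_{I\cup I'}$ as juxtaposition. It is commutative, because the factors are labeled by their positions.

A *color* is a $T$-subset of $[M]$. A *letter* is a pair $(j,c)$ of a position $j\in[\ell]$ and a color $c$. A *word* is a sequence of at most $s$ letters with distinct positions. A *table* $g$ assigns to each word $u$ with position set $I$ a tensor $g[u]\in U_I$, with $g[\emptyset]=1$.

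A table is *consistent* if

$$g[u]\,g[a]=\sum_{w}g[w] \tag{5}$$

for every word $u$ of length less than $s$ and every letter $a$ whose position is not in $u$. Here $w$ runs over the $|u|+1$ ways to insert $a$ into $u$. A consistent table *encodes* $\mathbf x$ if $\sum_c g[(j,c)]=\bar{\mathbf x}$ for every $j$.

**(Encoding)** The master draws a uniform table among those that encode $\mathbf x$. Worker $i$ receives $g[u]$ for every nonempty word $u$ whose last letter has a color not containing $i$.

**Lemma 2 (Sampling).** *This table can be sampled exactly from $\mathbf x$ by an arithmetic circuit with $O(Z)$ random and multiplication gates.*

The proof is in Appendix A.

**Lemma 3 (Privacy).** *The entries received by any $T$ workers have the same distribution for all $\mathbf x$.*

*Proof:* Let $c$ be the set of these workers. Fix a letter $a=(j,c)$ and a vector $\Delta\in U_{\{j\}}$. Define

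$$g'[ua]=g[ua]+g[u]\Delta$$

for all words that end in $a$, and leave the other entries unchanged. We check (5) for a word $u$ and an inserted letter $b$.

- If $b=a$, both sides increase by $g[u]\Delta$.
- If $u=u'a$, the insertions that end in $a$ are the insertions of $b$ into $u'$, followed by $a$. By (5) for $u'$, both sides increase by $g[u']g[b]\Delta$.
- Otherwise neither side changes.

Hence $g'$ is consistent. The map is inverted by using $-\Delta$.

Apply it for every $j$ with $\Delta=\bar{\mathbf x}'-\bar{\mathbf x}$. This gives a bijection from the tables encoding $\mathbf x$ to those encoding $\mathbf x'$. It changes only words that end in color $c$, and no worker in $c$ receives such a word. ∎

For a set $A$ of letters with distinct positions, put $\Pi(A)=\prod_{a\in A}g[a]$. The next lemma is the core of the construction.

**Lemma 4 (Expansion).** *On consistent tables, $\Pi(A)$ equals a fixed integer combination of terms*

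$$\Pi(R)\,g[w_1]\cdots g[w_b]. \tag{6}$$

*In each term, $R$ and the words partition $A$, all the words end in the same color, and $|R|\le(\kappa-1)\lceil |A|/s\rceil$.*

*Proof:* For a word $u$ and a set $H$ of further letters with $|u|+|H|\le s$, define the *block*

$$B(u;H)=\sum_v g[uv],$$

where $v$ runs over all orderings of $H$. Two identities hold:

$$B(u;H)\,g[a]=B(u;H\cup\{a\})+\sum_{u'}B(u';H)\qquad\text{if }|u|+|H|<s, \tag{7}$$

$$B(u;H)=\sum_{h\in H}B(uh;H\setminus\{h\})\qquad\text{if }H\ne\emptyset. \tag{8}$$

In (7), $u'$ runs over the insertions of $a$ into $u$ at any place before its last letter. There are none if $u$ is empty. Identity (7) is (5) summed over $v$, and (8) sorts the orderings by their first letter.

*Forming the blocks.* We expand $\Pi(A)$ by a branching process. A state consists of some closed blocks, one open block, and a pool $Q$ of unused letters. Its value is the product of its blocks and $\Pi(Q)$. Initially the open block is empty and $Q=A$. A color is *live* if it occurs in $Q$. While $Q$ is nonempty, apply the first applicable rule to the open block $B(u;H)$:

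1. If it has $s$ letters, close it and open an empty block.
2. If some live color is absent from $H$, take a letter of that color from $Q$ and apply (7).
3. Otherwise apply (8).

Each step replaces a value by the sum of the values of its successor states. The process terminates, because Rule 2 shrinks $Q$ and Rule 3 shrinks $H$. Every final state has $\lceil|A|/s\rceil$ blocks.

Fix a final state, with $A\ne\emptyset$. Let $c^*$ be the color of the last letter taken from the pool. This color was live at every step. Every block therefore has two properties.

- **(a)** The letters of $H$ have distinct colors, by Rule 2.
- **(b)** If $u$ is nonempty, then $c^*$ occurs in $H$ or as the last letter of $u$.

To see (b), note that $u$ first becomes nonempty through Rule 3. That rule applies only when $H$ contains every live color, so (b) holds after each use of it. Rule 2 keeps the last letter of $u$ and removes nothing from $H$.

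*Releasing the letters.* Read (7) backwards:

$$B(u;H\cup\{a\})=B(u;H)\,g[a]-\sum_{u'}B(u';H).$$

Use this to remove from every $H$ all letters whose color is not $c^*$. Each such letter either moves to $R$ or is inserted before the last letter of $u$. By (a), each block sends at most $\kappa-1$ letters to $R$.

What remains of a block is either $B(u;\{a\})=g[ua]$ with $a$ of color $c^*$, or $B(u;\emptyset)=g[u]$. In the second case, (b) shows that $u$ is empty or ends in color $c^*$. Dropping empty words gives (6). ∎

**Theorem 1 (Order Coding).** *Over any finite commutative ring, the master can recover $f(\mathbf x)$ exactly from $M=(k-1)T+1$ workers, with one query and one answer of at most $2Z$ symbols per worker. The queries do not depend on $f$, and any $T$ of them are independent of $\mathbf x$.*

*Proof:* Let $r=s/(\kappa-1)$, so that $\ell\le(\kappa-1)r^k$. We have $\bar{\mathbf x}^{\otimes\ell}=\sum_A\Pi(A)$, where $A$ runs over the choices of one letter at each position.

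Apply Lemma 4 to each $\Pi(A)$, then to each resulting $\Pi(R)$, and so on, for $k-1$ passes. After $b$ passes, $|R|\le(\kappa-1)r^{k-b}$. Thus every final term has $|R|\le s$, and its words end in at most $k-1$ different colors.

These colors cover at most $(k-1)T<M$ workers. Some worker lies in none of them and so knows every word in the term. Assign the term to the first such worker.

Worker $i$ contracts $\mathbf f$ with the words of its terms and groups the results by $R$. This gives, for each set $R$ of at most $s$ letters with distinct positions, a linear functional $\Lambda_{i,R}$ on the corresponding tensor space. The worker returns these functionals, and the master computes

$$f(\mathbf x)=\sum_{i\in[M]}\sum_R\Lambda_{i,R}\big(\Pi(R)\big). \tag{9}$$

A query or an answer has at most $\sum_{t=0}^s(\ell\kappa(P+1))^t\le2Z$ symbols. Privacy follows from Lemma 3. ∎

### A. Motivating Example

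Take two workers and $T=1$, and call the colors red and blue. One worker knows the words that end in red, and the other knows those that end in blue. With single letters alone, a product of $\ell/2$ red and $\ell/2$ blue letters has $\ell/2$ factors unknown to either worker.

Now consider a word $uab$ with $a$ red and $b$ blue. The blue worker knows it. The red worker knows it up to one letter, since

$$g[uab]=g[ua]\,g[b]-(\text{entries of words ending in }a).$$

If we multiply by another red letter, every resulting word again has two different colors at its end. So we can keep growing each word, always using the color opposite to its last letter, and start a new word at length $s$.

When one color runs out, the term goes to the worker of the other color. That worker lacks at most one letter per word, or $\lceil\ell/s\rceil$ letters in all. Choosing $s=\lceil\sqrt\ell\,\rceil$ balances queries and answers. For $\ell=100$, the cost falls from $O(P^{50})$ to $O(P^{10})$.

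## V. Privacy-Preserving Neural Network Training With Order Coding

Let $k\ge2$ be as in (1), let $\ell=2^{L+2}-3$, and define $s$ and $Z$ by (4). Training starts from a fresh sharing of $\mathbf W(0)$.

### A. Dataset Encoding

All users take part in this phase. User $i$ splits the coefficient vector of $\mathbf G_i$ into uniformly random summands $\mathbf G_{i,S}$, one for each $T$-subset $S\subseteq[N]$. It sends $\mathbf G_{i,S}$ to the users outside $S$. Those users then know $\mathbf G_S=\sum_i\mathbf G_{i,S}$, and $\sum_S\mathbf G_S=\mathbf G$.

### B. Gradient Computation

At least $kT+1\ge2T+1$ users are active. For each $S$, they appoint $M=(k-1)T+1$ active users outside $S$ as workers. They then proceed in three steps.

1. Using Lemmas 1 and 2, they generate for each $S$ an independent table that encodes $\mathbf W(t)$. Each worker receives its query. Each active user receives fresh shares of the one-letter entries.
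2. The workers for $S$ locally compute their answers for the $P$ polynomials in $\mathbf G_S$.
3. Using Lemma 1, the active users evaluate (9) from these answers and shares, and sum over $S$. The output is a fresh sharing of $\mathbf G(\mathbf W(t))$.

### C. Model Update

A set of $T+1$ active users reshare their gradient shares among all $N$ users. Each user interpolates its new share and applies (2) locally. After round $J$, the model is opened using Lemma 1.

## VI. Theoretical Analysis

**Theorem 2 (Achievability).** *Let $k\ge2$. For every prime $p>N$, Section V gives a decentralized protocol that satisfies (P1), (P2) and (3), and these protocols form a polynomial protocol. A round costs $O\big(N^3\binom NT PZ\big)$ symbols. Dataset encoding costs $O\big(N^2\binom NT P(P+1)^\ell\big)$ symbols. Neither cost depends on $m$.*

*Proof:* Correctness follows from (9). For each $S$, the circuits in Steps 1 and 3 have $O(NPZ)$ counted gates, so Lemma 1 gives the cost of a round. Each $\mathbf G_i$ has at most $P(P+1)^\ell$ coefficients, which gives the cost of dataset encoding. All degrees and sizes are bounded independently of $p$. Privacy is proved in Appendix B. ∎

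**Theorem 3 (Converse).** *Let $k\ge1$ be as in (1), and let $s\ge1$ and $q\ge2$ be any integers. Put $e=s+s^2+\dots+s^k$. If*

$$e\le2^L,\qquad q\le\lceil d/e\rceil,\qquad m\ge q^e,$$

*then every polynomial protocol has cost $C\ge q^s$. When $N-D=2T+1$, the same holds with $e=s(\lceil s/T\rceil+1)$.*

The proof is in Appendix C. It uses privacy to find directions that move the model while fixing a coalition's view. Differentiating the protocol along these directions yields $q^e$ independent vectors. If the directions are scheduled suitably, each message accounts for only a few of them.

**Theorem 4 (Communication Exponent).** *Fix $N,T,D$ with $k\ge2$, and fix $L\ge k$. Consider networks with $d$ features and all widths between $1$ and $d$. As $d\to\infty$, with $s$ as in Section V,*

$$\lfloor2^{L/k}\rfloor-1-o(1)\;\le\;\log_d C^*\;\le\;2(s+1)+o(1). \tag{10}$$

*Hence $C^*=d^{\Theta(2^{L/k})}$, with constants that depend only on $k$ and $T$. If $N-D=2T+1$, $L\ge4$ and $T\le2^L$, then*

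$$\big\lfloor\tfrac13\sqrt{T2^L}\big\rfloor-o(1)\;\le\;\log_d C^*\;\le\;8\sqrt{T2^L}+o(1). \tag{11}$$

*Proof:* Since $P\le(L+1)d^2$, Theorem 2 gives the upper bound in (10). When $N-D=2T+1$, we have $k=2$ and $\kappa-1=T$. Then $s\le2\sqrt{T2^L}+T$, which gives the upper bound in (11).

For the lower bounds, apply Theorem 3 with $q=\lceil d/e\rceil$, $m=q^e$, and a parameter $s'$ in place of $s$.

- For (10), take $s'=\lfloor2^{L/k}\rfloor-1$. Then $e\le(s'+1)^k\le2^L$.
- For (11), take $s'=\lfloor\sqrt{T2^L}/3\rfloor$. Then $e\le s'^2/T+2s'\le2^L$. ∎

**Remark 1.** Theorem 1 is itself tight among polynomial protocols, including interactive ones. Appendix C applies with $S_0=\emptyset$ to $M$ workers who all know $f(\mathbf w)=\sum_j\langle\mathbf w,\mathbf x_j\rangle^\ell$, with $\ell$ and $P$ in place of $2^L$ and $d$. The exponent of $P$ is therefore at least $\lfloor\ell^{1/k}\rfloor-1$. For $M=T+1$ and $\ell=Tr^2$ with an integer $r\ge2$, the optimal exponent lies between $T(r-1)$ and $Tr$.

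**Remark 2.** Taking $q=2$ in Theorem 3 gives $C\ge2^{(\log_2m)^{1/k}-2}$ whenever $2^k\le\log_2m<\min\{d,2^L\}$. In particular, for fixed $N,T,D$, no polynomial in $P$ and $\log m$ bounds the cost of polynomial protocols for all networks.

## VII. Discussion

Order coding establishes a fundamental limit and is not a practical replacement for CLOVER. Its storage and local computation are $P^{O(2^L)}$ for large $P$. Its constants grow rapidly with $N$ and $T$, and it has no parallelization gain. It saves communication only for very large datasets and many rounds.

The converse has two restrictions. It does not cover operations whose degree grows with the field, such as digit extraction. It also does not cover protocols that amortize correlated randomness across rounds.

## VIII. Conclusion and Future Directions

For polynomial protocols with a fixed number of users and fresh randomness in each round, a gradient of degree $\ell$ forces a sample-independent communication exponent of order $\ell^{1/k}$. Order coding attains this order.

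Three questions remain open. The first is the correct dependence of the exponent on $T$ for $k\ge3$. The second is whether the same round cost is possible with much less storage. The third is whether amortization across rounds lowers the exponent.

## Appendix A: Sampling the Table

First draw, for each position, a uniform additive splitting of $\bar{\mathbf x}$ among the colors. Then treat the sets $A$ of $2,3,\dots,s$ letters with distinct positions, in order of size.

Let $h$ be the array of unknown entries indexed by the orderings of $A$. For $a\in A$, define two linear maps on such arrays:

- $(\mathrm{del}_a h)(u)$ is the sum of $h$ over all insertions of $a$ into $u$.
- $\mathrm{ins}_a\mu$ equals $\mu(u)$ at the ordering $au$, and is zero at orderings that do not start with $a$.

For $a\ne b$, these maps satisfy

$$\mathrm{del}_a\mathrm{ins}_a=\mathrm{id},\qquad \mathrm{del}_b\mathrm{ins}_a=\mathrm{ins}_a\mathrm{del}_b,\qquad \mathrm{del}_a\mathrm{del}_b=\mathrm{del}_b\mathrm{del}_a.$$

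The constraints (5) on $h$ read $\mathrm{del}_ah=\mu_a$ for $a\in A$, where $\mu_a(u)=g[u]g[a]$ is already known. By consistency at smaller sizes, $\mathrm{del}_b\mu_a=\mathrm{del}_a\mu_b$, since both equal $u\mapsto g[u]g[a]g[b]$.

Draw $h$ uniformly. For each $a\in A$ in turn, replace it by

$$h+\mathrm{ins}_a(\mu_a-\mathrm{del}_ah).$$

This enforces the constraint for $a$. It preserves any constraint for $b\neq a$ that already holds, because the change in $\mathrm{del}_bh$ is $\mathrm{ins}_a(\mathrm{del}_b\mu_a-\mathrm{del}_a\mu_b)=0$.

The composite map is affine, lands in the solution set, and fixes every solution. Its output is therefore uniform on the solution set. That set is a coset of $\bigcap_a\ker\mathrm{del}_a$, so its size does not depend on earlier choices. Hence the whole table is uniform.

The only products are the entries of the tensors $g[u]g[a]$. There are at most $2Z$ of these, and at most $2Z$ random symbols. ∎

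## Appendix B: Information-Theoretic Privacy

Fix a coalition $\mathcal T$ of size at most $T$. In dataset encoding, it misses the summand $\mathbf G_{i,S}$ of each honest user for some $S\supseteq\mathcal T$. The summands it receives are therefore uniform, which proves (P1).

Now condition on everything that precedes a round, and consider what the coalition obtains.

- Its outputs in Step 1 are at most $T$ queries from each independent table, together with fresh shares. By Lemma 3, their joint distribution is fixed.
- Its inputs to Step 3 are functions of those outputs and its own storage.
- Its outputs in Step 3 are uniform, as are the values that honest users send it during resharing.

By Lemma 1, its view of the round has a distribution determined by its own storage and its own model shares. If a holder deals fresh model shares, those are uniform as well. This proves (P2).

Let $\mathcal M'$ be the coalition's view before the final opening. By induction on the rounds, the distribution of $\mathcal M'$, given all datasets and $\mathbf W(0)$, depends only on the coalition's datasets. The model $\mathbf W(J)$ is a function of the datasets and $\mathbf W(0)$. So, given the coalition's datasets, $\mathcal M'$ is independent of the pair consisting of the honest datasets and $\mathbf W(J)$.

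By Lemma 1, the view of the final opening depends only on the coalition's shares and $\mathbf W(J)$. This proves (3). ∎

## Appendix C: Proof of the Converse

Suppose that a polynomial protocol has cost less than $q^s$. Fix $D$ silent users, and let $C$ be the number of symbols in the resulting round, so that $C+1\le q^s$. Fix a set $S_0$ of $T$ active users. Call the other active users *relevant*. By (1), their number is between $1$ and $kT$.

### A. A Restricted Network

Choose one relevant user. Give it variable features $\theta=(\mathbf x_1,\dots,\mathbf x_m)$, all labeled with the first class. Give all other users zero features and fixed labels.

Let the first row of $\mathbf W_1$ be a variable vector $\mathbf w$ of length $d$. Set the $(1,1)$ entries of $\mathbf W_2,\dots,\mathbf W_L$ to one, and all other weights to zero. The gradient coordinate for the $(1,1)$ entry of $\mathbf W_{L+1}$ is then

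$$\gamma=-2\sum_{j\in[m]}\langle\mathbf w,\mathbf x_j\rangle^{2^L}. \tag{12}$$

### B. From Privacy to Derivations

Infinitely many primes share the same message pattern and the same numbers of variables. Take a nonprincipal ultraproduct of their fields. It is a field $\mathbb K$ of characteristic zero. Since the degrees are bounded, the protocols define a protocol with polynomial messages over $\mathbb K$.

Correctness is a first-order property of the coefficients. So is the following consequence of (P1) and (P2): a view that is possible for one value of the secret is possible for every other value. By Łoś's theorem, both properties hold over $\mathbb K$. As $\mathbb K$ is infinite, correctness is a polynomial identity.

**Lemma 5.** *Let $V(z,w,r)$ be a polynomial map over $\mathbb K$. Suppose that for all values $z,w,w',r$ there is an $r'$ with $V(z,w',r')=V(z,w,r)$. Then $\mathbb K(z,w,r)$ has a $\mathbb K$-derivation that kills $z$ and $V$ and takes any prescribed values on $w$.*

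*Proof:* Suppose that $Q(z,V(z,w,r),w)=0$ identically, for a polynomial $Q$. For all values of the variables,

$$Q(z,V(z,w,r),w')=Q(z,V(z,w',r'),w')=0.$$

So every coefficient of $Q$, viewed as a polynomial in its last argument, vanishes in $\mathbb K[z,V]$. Thus the coordinates of $w$ are algebraically independent over $\mathbb K(z,V)$. The required derivation exists on $\mathbb K(z,V)(w)$, with values in $\mathbb K(z,w,r)$. In characteristic zero it extends to the whole field. ∎

Let $r$ denote all coins of the round, and let $\mathbb E=\mathbb K(\theta,\rho,\mathbf w,r)$. Let $y_1,\dots,y_C\in\mathbb E$ be the messages in order, and let $\phi_\mu$ be the polynomial that the sender uses to compute $y_\mu$. Lemma 5 gives two kinds of derivations.

- By (P1), for each $j\in[m]$ there is a derivation $\delta_j$ of $\mathbb K(\theta,\rho)$ with $\delta_j\mathbf x_j=\mathbf x_j$ that kills the other samples and the storage of $S_0$. Extend it to $\mathbb E$ by letting it kill $\mathbf w$ and $r$.
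- By (P2), for each coalition $S$ of size at most $T$ and each $\nu\in[d]$, there is a derivation $X_{S,\nu}$ of $\mathbb E$ that maps $\mathbf w$ to the $\nu$th unit vector. It kills $\theta$, $\rho$, and the coins and received symbols of $S$.

### C. Removing Superfluous Coins

For a user $i$ with coins $r_i$, consider the matrix $\mathbf J_i=(\partial\phi_\mu/\partial r_i)$ over $\mathbb E$, with one row for each symbol that $i$ sends. Choose coins whose columns form a basis of its column space, and call them *essential*.

For each $X=X_{S,\nu}$ and each user $i$, replace the vector $Xr_i$ by the unique vector supported on the essential coins that has the same image under $\mathbf J_i$. By induction on $\mu$ and the chain rule, no value $Xy_\mu$ changes. A zero vector $Xr_i$ stays zero. So $X$ keeps all its stated properties.

Every $X$ now kills the field $\mathbb K_0$ generated over $\mathbb K$ by $\theta$, $\rho$ and the users' inessential coins.

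Let $V_i$ list the essential coins and received symbols of user $i$. A user has no more essential coins than sent symbols, so $V_i$ has at most $C$ entries. If $i\in S$, then $X_{S,\nu}V_i=0$.

### D. Linearizing the Protocol

Let $i$ be the sender of $y_\mu$. The chain rule gives

$$\delta_jy_\mu=A_{\mu,j}(V_i)+\sum_{\mu'<\mu}\frac{\partial\phi_\mu}{\partial y_{\mu'}}\,\delta_jy_{\mu'},\qquad A_{\mu,j}=\frac{\partial\phi_\mu}{\partial\sigma_i}\cdot\delta_j\sigma_i.$$

Here $A_{\mu,j}$ is a polynomial with coefficients in $\mathbb K_0$. This term is absent if the sender is the holder, and it is zero if the sender lies in $S_0$.

The system is triangular, and its matrix does not depend on $j$. The holder computes $\gamma$ from $\mathbf w$, its coins and the messages. Hence there are $\lambda_\mu\in\mathbb E$ such that

$$\mathbf F=\sum_\mu\lambda_\mu\,\mathbf A_\mu(V_{i(\mu)}). \tag{13}$$

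The sum is over messages with a relevant sender $i(\mu)$, and $\mathbf A_\mu=(A_{\mu,j})_{j\in[m]}$. By (12),

$$\mathbf F=(\delta_j\gamma)_{j\in[m]}=-2^{L+1}\big(\langle\mathbf w,\mathbf x_j\rangle^{2^L}\big)_{j\in[m]}\in\mathbb E^m.$$

### E. Scheduling the Coalitions

For coalitions $S_1,\dots,S_e$ of size at most $T$, let $v_i(t)$ count the steps $t'\le t$ with $i\notin S_{t'}$. We choose the coalitions so that every relevant user $i$ has a time $t_i\le e$ with

$$t_i\ge s\,\big(v_i(t_i)+1\big). \tag{14}$$

In general, cover the relevant users by $k$ coalitions, and use the $b$th for $s^b$ consecutive steps, for $b=1,\dots,k$. For a user in the $b$th coalition, take $t_i=s+\dots+s^b$. Then $v_i(t_i)\le s+\dots+s^{b-1}$, which gives (14).

For the second claim of Theorem 3, there are $T+1$ relevant users $i_0,\dots,i_T$. In each of the first $s$ steps, use all of them except one, omitting $i_1,\dots,i_T$ cyclically. Afterwards use $\{i_1,\dots,i_T\}$. Then $i_0$ satisfies (14) at time $s$. Every other relevant user has $v_i(e)\le\lceil s/T\rceil$ and satisfies (14) at time $e$.

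### F. Counting Derivatives

Since $q\le\lceil d/e\rceil$, there are disjoint sets $I_1,\dots,I_e\subseteq[d-1]$ of size $q-1$. A *selection* $\alpha$ contains at most one index from each $I_t$, so there are $q^e$ selections. Let $X^\alpha$ apply $X_{S_t,\nu}$ for each selected $\nu\in I_t$, in increasing order of $t$.

*The vectors $X^\alpha\mathbf F$ are linearly independent over $\mathbb E$.* On $\mathbb K[\theta,\mathbf w]$, the derivation $X_{S,\nu}$ acts as $\partial/\partial w_\nu$. Since $|\alpha|\le e\le2^L$, the vector $X^\alpha\mathbf F$ is a nonzero constant times

$$\big(\mathbf x_j^\alpha\,\langle\mathbf w,\mathbf x_j\rangle^{2^L-|\alpha|}\big)_{j\in[m]},\qquad \mathbf x_j^\alpha=\prod_{\nu\in\alpha}x_{j,\nu}.$$

Consider the minor on the first $q^e\le m$ samples. Set $\mathbf w$ to the $d$th unit vector and every $x_{j,d}$ to one. The minor becomes a nonzero multiple of $\det(\mathbf x_j^\alpha)_{j,\alpha}$. This determinant is a nonzero polynomial, because different permutations contribute different monomials.

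*Each message contributes a small subspace.* Fix a term of (13) with sender $i$, and write $t=t_i$ and $v=v_i(t)$. Consider the vectors $(\partial^\beta\mathbf A_\mu)(V_i)$, where $\partial^\beta$ is a formal partial derivative in the arguments of $\mathbf A_\mu$.

A derivation whose coalition contains $i$ kills all these vectors. Any other derivation maps each of them to an $\mathbb E$-combination of those of order one higher. By the Leibniz rule, after the first $t$ steps of any selection the term lies in the $\mathbb E$-span of the vectors with $|\beta|\le v$. There are at most $(C+1)^v$ of them.

Apply the Leibniz rule to the remaining steps. For every $\alpha$, the vector $X^\alpha(\lambda_\mu\mathbf A_\mu(V_i))$ then lies in the $\mathbb E$-span of

$$X^{\alpha'}\big((\partial^\beta\mathbf A_\mu)(V_i)\big),\qquad |\beta|\le v,$$

where $\alpha'$ runs over the $q^{e-t}$ selections from $I_{t+1},\dots,I_e$. By $C+1\le q^s$ and (14), this span has dimension at most

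$$(C+1)^v\,q^{e-t}\le\frac{q^{s(v+1)}\,q^{e-t}}{C+1}\le\frac{q^e}{C+1}.$$

Equation (13) has at most $C$ terms. So the $q^e$ independent vectors $X^\alpha\mathbf F$ lie in a space of dimension at most $Cq^e/(C+1)<q^e$. This contradiction proves Theorem 3. ∎
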